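# A short convergence proof of ADMM for fused SCAD and MCP regression with large penalty parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xiu, Liu, Li and Kong (2019) state that the alternating direction method of multipliers (ADMM) converges to a stationary point of their nonconvex fused regression model. The theorem is printed without hypotheses, although their introduction asks for penalty parameters $\mu_1,\mu_2$ above a threshold. We give an elementary proof for SCAD and MCP. For every design $X\in\mathbb R^{n\times p}$, every response and every starting point, the iterates converge linearly if $\mu_2\ge\bar\mu$ and $\mu_1\ge\sqrt{\bar\mu\mu_2}$, where $\bar\mu=\max\{1440p^3,\|X\|^2\}$. The proof needs no boundedness argument and no Kurdyka–Łojasiewicz theory. For the $\ell_{0.5}$ penalty with the prescribed zero start, we prove convergence above a data-dependent threshold, but the limit is $\beta=0$. Counterexamples show that the statement is false without a threshold, and that no threshold repairs it for the capped $\ell_1$ penalty.

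**Keywords:** Fused LASSO; Alternating direction method of multipliers; Nonconvex penalty; Linear convergence

## 1. Introduction

Consider a linear model $y=X\beta+\epsilon$ with $X\in\mathbb R^{n\times p}$ and $p\ge2$, where $p$ may be much larger than $n$. When the coefficients have a natural order, the fused LASSO of Tibshirani et al. (2005) penalizes the $\ell_1$-norms of $\beta$ and of its differences $D\beta=(\beta_{i+1}-\beta_i)_{i=1}^{p-1}$. To reduce bias, Xiu et al. (2019) replaced both norms by a nonconvex penalty, summed over the entries:

$$\min_\beta\ \tfrac12\|y-X\beta\|^2+\Phi_{\tau_1}(\beta)+\Phi_{\tau_2}(D\beta),\qquad \tau_1,\tau_2>0.\tag{1}$$

They list four choices of $\Phi$: SCAD, MCP, $\ell_{0.5}$ and capped $\ell_1$. They solve (1) by an ADMM with penalty parameters $\mu_1,\mu_2$. Their Theorem 4.2 asserts that the whole sequence converges to a stationary point, which includes their Theorem 4.1 on cluster points.

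As printed, this theorem is false, so it cannot be proved in that form. Their introduction indicates the intended claim, namely convergence for sufficiently large penalty parameters. We ask for which penalties that claim holds, and how briefly it can be proved. The contributions are as follows.

1. For SCAD, which their experiments use, and for MCP, we prove linear convergence under the explicit thresholds (5). These cover all sufficiently large $\mu_1,\mu_2$ with any fixed ratio, but not the range $\mu_2>\mu_1^2/\bar\mu$. Nothing is assumed about $X$, $y$ or the iterates.
2. For $\ell_{0.5}$ with the zero start, we prove convergence to the trivial stationary point $\beta=0$ above a threshold that depends on the data.
3. We show that SCAD and MCP need a threshold. For capped $\ell_1$, we give one fixed data set on which the algorithm fails to converge for arbitrarily large $\mu_1=\mu_2$.

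Sections 2 and 3 cover related work and preliminaries. Section 4 contains the algorithm and the complete convergence proofs. Section 5 presents the counterexamples, and Section 6 concludes.

## 2. Related work

Each multiplier update increases the augmented Lagrangian, and a proof for nonconvex ADMM must pay for this increase. Li and Pong (2015) and Wang et al. (2019) do so through surjectivity or range conditions, which let primal increments control the multiplier increments. Mei et al. (2026) treat weakly convex penalties when the linear map is the identity. The map $\beta\mapsto(\beta,D\beta)$ is not surjective, so these arguments do not apply. For general linear maps, Zhang and Luo (2020) use a polyhedral error bound but modify the algorithm, while Xie et al. (2026) prove local convergence.

Xiu et al. (2019) outline a proof in four parts: descent, boundedness, subsequential convergence, and a Kurdyka–Łojasiewicz (KL) argument. The details are in a supplement that we have not seen, and we use none of their lemmas.

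The closest work is by Lin et al. (2026). They prove convergence of fixed-parameter ADMM for a much wider class of composite problems, assuming a level-bounded objective and a subtransversality condition. Their proof combines a residual-augmented Lyapunov function, multiplier bounds up to an exit time, and weighted summation by parts. The KL property then gives convergence of the whole sequence. Since SCAD and MCP are bounded, (1) is level-bounded only when $X$ has full column rank. We do not claim qualitative convergence as new in that case, but it excludes $n<p$.

Our Lyapunov function is of the same kind as theirs, and Lemma 3.1 plays the role of their subtransversality condition. The simplification is that our estimate holds globally and at every step. No localization, exit time or summation by parts is needed.

Several other ingredients have known origins. Adding residual terms to the augmented Lagrangian appears in Hong (2016). Inequality (9) is a weakly convex version of the residual monotonicity of He and Yuan (2015). Lemma 3.1 is an explicit instance of the error bound of Hoffman (1952). The final step follows ideas of Luo and Tseng (1992) and Li and Pong (2018) for piecewise quadratic problems. Everything needed from these ideas is proved below.

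## 3. Preliminaries

### 3.1. Notation and definitions

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\partial$ for the limiting subdifferential, and $\Delta x^k=x^k-x^{k-1}$. Put

$$A=\begin{pmatrix}I\\ D\end{pmatrix},\qquad f(\beta)=\tfrac12\|y-X\beta\|^2,\qquad g(z)=\Phi_{\tau_1}(\alpha)+\Phi_{\tau_2}(\gamma)\quad\text{for } z=(\alpha,\gamma).$$

Then (1) minimizes $f(\beta)+g(A\beta)$, and $\|A\|^2\le5$. A triple $(z,\beta,w)$ is *stationary* if

$$z=A\beta,\qquad w\in\partial g(z),\qquad \nabla f(\beta)+A^Tw=0.\tag{2}$$

The first lemma replaces $z$ by a vector that has compatible signs and is no larger, up to a constant, than the constraint violation.

**Lemma 3.1.** *Let $z=A\beta+r$. There is $b\in\mathbb R^p$ such that $\tilde z=Ab+r$ satisfies*

1. *$\tilde z_iz_i\ge0$ for every $i$, and $\tilde z_i=0$ whenever $z_i=0$;*
2. *$\|b\|\le2p^{3/2}\|r\|$ and $\|\tilde z\|\le2p^{3/2}\|r\|$.*

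*Proof.* Mark $0,\beta_1,\dots,\beta_p$ on the real line. Keeping $0$ fixed and preserving the order, shorten to length $\|r\|$ every gap between consecutive marks that is longer than $\|r\|$. Let $b_j$ be the new position of $\beta_j$.

Each $(A\beta)_i$ is the difference of two marks. If no gap between these marks was shortened, then $\tilde z_i=z_i$. Otherwise $|(A\beta)_i|>|r_i|$, $|(Ab)_i|\ge|r_i|$ and $(A\beta)_i(Ab)_i\ge0$. In that case $z_i\ne0$ and $\tilde z_iz_i\ge0$.

There are at most $p$ gaps, so $|(Ab)_i|\le p\|r\|$. Hence $\|b\|$ and $\|\tilde z\|$ are at most $(p\sqrt{2p-1}+1)\|r\|\le2p^{3/2}\|r\|$. ∎

**Lemma 3.2.** *If $q$ is a polynomial of degree at most two and $\inf\|\nabla q\|=0$, then there are constants $q^*$ and $C$ such that $|q-q^*|\le C\|\nabla q\|^2$ everywhere.*

*Proof.* The affine map $\nabla q$ has closed range, so it vanishes at some $x^*$. If $H$ is the Hessian and $H^\dagger$ its pseudoinverse, then $q(x)-q(x^*)=\frac12\langle\nabla q(x),H^\dagger\nabla q(x)\rangle$. ∎

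### 3.2. The nonconvex penalty

Each penalty is even and continuous, with $\Phi_\lambda(0)=0$. For $x>0$ they are given as follows.

- SCAD (Fan and Li, 2001): $\Phi_\lambda'(x)=\min\{\lambda,(a\lambda-x)_+/(a-1)\}$, with $a>2$.
- MCP (C.-H. Zhang, 2010): $\Phi_\lambda'(x)=(\lambda-x/a)_+$, with $a>1$.
- $\ell_{0.5}$ (Xu et al., 2012): $\Phi_\lambda(x)=\lambda\sqrt x$.
- Capped $\ell_1$ (T. Zhang, 2010): $\Phi_\lambda(x)=\lambda\min\{x,a\lambda\}$.

For SCAD and MCP, $g$ is nonnegative, Lipschitz and piecewise quadratic. Moreover,

$$g(z)=\sum_i\lambda_i|z_i|+h(z),\qquad \lambda_i\in\{\tau_1,\tau_2\},\qquad \nabla h\text{ is 1-Lipschitz}.\tag{3}$$

The objective is then a smooth function plus a finite convex one, so (2) gives $0\in\partial(f+g\circ A)(\beta)$.

## 4. Main results

### 4.1. The optimization algorithm

Let $M=\operatorname{diag}(\mu_1I_p,\mu_2I_{p-1})$, $\langle x,x'\rangle_M=x^TMx'$ and $\|x\|_M^2=\langle x,x\rangle_M$. With $w=(w_1,w_2)$, the augmented Lagrangian is

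$$\mathcal L(z,\beta,w)=f(\beta)+g(z)-\langle w,z-A\beta\rangle+\tfrac12\|z-A\beta\|_M^2.\tag{4}$$

> **Algorithm 1** (Xiu et al., 2019). Start from $(z^0,\beta^0,w^0)=0$. For $k=1,2,\dots$:
>
> 1. $z^k\in\arg\min_z\mathcal L(z,\beta^{k-1},w^{k-1})$;
> 2. $\beta^k=\arg\min_\beta\mathcal L(z^k,\beta,w^{k-1})$;
> 3. $w^k=w^{k-1}-M(z^k-A\beta^k)$.

The first update separates into their $\alpha$- and $\gamma$-updates. They define these by minimization and then abbreviate them as shrinkage with parameter $\tau_j/\mu_j$. We follow the definition by minimization, because $\Phi_{\tau/\mu}\ne\Phi_\tau/\mu$ in general.

### 4.2. Convergence analysis

**Theorem 4.1.** *Let $\Phi$ be SCAD or MCP, let $\bar\mu=\max\{1440p^3,\|X\|^2\}$, and suppose that*

$$\mu_2\ge\bar\mu,\qquad \mu_1\ge\sqrt{\bar\mu\mu_2}.\tag{5}$$

*Then, from any starting point, the sequence $(z^k,\beta^k,w^k)$ of Algorithm 1 converges R-linearly to a stationary point of (1).*

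**Theorem 4.2.** *Let $\Phi$ be the $\ell_{0.5}$ penalty. Suppose that $\mu_1\ge3\|X\|^2$ and $\mu_j>27p^{3/2}\|X^Ty\|^3/\tau_j^2$ for $j=1,2$. Then, from the zero start, the sequence converges R-linearly to a stationary point of (1) with $\beta=0$.*

The proof of Theorem 4.1 has three parts:

1. bound the increase caused by the multiplier update;
2. deduce descent of a Lyapunov function;
3. obtain geometric decay from Lemma 3.2.

**Proof of Theorem 4.1.** Define

$$r^k=z^k-A\beta^k,\qquad d^k=A\Delta\beta^k,\qquad S_k=\|r^k\|_M^2+\|d^k\|_M^2.$$

For $k\ge1$, the optimality conditions of the two subproblems are

$$v^k:=w^k-Md^k\in\partial g(z^k),\qquad \nabla f(\beta^k)+A^Tw^k=0.\tag{6}$$

Taking differences gives, for $k\ge2$,

$$\Delta z^k=d^k+\Delta r^k,\qquad \Delta v^k=-M(r^k+\Delta d^k),\qquad A^TMr^k=X^TX\Delta\beta^k.\tag{7}$$

Let $\mu_-$ and $\mu_+$ be the smaller and the larger of $\mu_1,\mu_2$, and put $c=12p^3\mu_+/\mu_-$. By (5), $\mu_-\ge\bar\mu$ and $\mu_1\mu_-/\mu_+\ge\bar\mu$. In particular, $\mu_1\ge120c$.

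*Part 1: the multiplier update.* Fix $k\ge3$ and omit the superscript $k$. By (3), $\xi=v-\nabla h(z)$ is a subgradient of $\sum_i\lambda_i|z_i|$.

Apply Lemma 3.1 to $z=A\beta+r$. If $z_i>0$, then $\xi_i=\lambda_i$ is as large as possible, so $\Delta\xi_i\ge0$. Likewise, $\Delta\xi_i\le0$ if $z_i<0$. Therefore $\langle\Delta\xi,\tilde z\rangle\ge0$. By (7), $Mr=-\Delta\xi-M\Delta d-\Delta(\nabla h(z))$, and hence

$$\|r\|_M^2=\langle Mr,\tilde z\rangle-\langle X^TX\Delta\beta,b\rangle\le2p^{3/2}\|r\|\big(\|M\Delta d\|+\|X^TX\Delta\beta\|+\|\Delta z\|\big).$$

Square this inequality, and use $\|r\|^2\le\|r\|_M^2/\mu_-$ and $\mu_+\ge\max\{1,\|X\|^2\}$. We obtain

$$\|r\|_M^2\le c\big(\|\Delta d\|_M^2+\|X\Delta\beta\|^2+\|\Delta z\|^2\big).\tag{8}$$

Next, convexity gives $\langle\Delta\xi,\Delta z\rangle\ge0$. By (3) and (7),

$$\langle r+\Delta d,\ d+\Delta r\rangle_M=-\langle\Delta v,\Delta z\rangle\le\|\Delta z\|^2.$$

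Expand the left side. The last identity in (7) gives $\langle r,d\rangle_M=\|X\Delta\beta\|^2$ and $\langle\Delta r,\Delta d\rangle_M=\|X\Delta\Delta\beta\|^2\ge0$. For the other two terms, use $2\langle x,\Delta x\rangle_M=\Delta\|x\|_M^2+\|\Delta x\|_M^2$. It follows that

$$\|\Delta d\|_M^2+\|X\Delta\beta\|^2\le S_{k-1}-S_k+2\|\Delta z\|^2-\|\Delta r\|_M^2.\tag{9}$$

Finally, $\mu_-\ge12$ and $\|d\|^2\le5\|\Delta\beta\|^2\le5S_k/\mu_1$. Thus

$$3\|\Delta z\|^2\le4\|d\|^2+12\|\Delta r\|^2\le20S_k/\mu_1+\|\Delta r\|_M^2.$$

Combining this with (8), (9) and $\mu_1\ge120c$ yields

$$\|r^k\|_M^2\le c(S_{k-1}-S_k)+\tfrac16S_k.\tag{10}$$

*Part 2: descent.* Let $\mathcal L_k=\mathcal L(z^k,\beta^k,w^k)$ and $\Psi_k=\mathcal L_k+\frac32cS_k$. The $z$-update does not increase $\mathcal L$. The $\beta$-update minimizes a quadratic with Hessian $X^TX+A^TMA$, so it decreases $\mathcal L$ by at least $\frac12\|d^k\|_M^2$. The $w$-update increases $\mathcal L$ by $\|r^k\|_M^2$. Hence $\mathcal L_k-\mathcal L_{k-1}\le\frac32\|r^k\|_M^2-\frac12S_k$, and (10) gives

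$$\Psi_k\le\Psi_{k-1}-\tfrac14S_k\qquad(k\ge3).\tag{11}$$

Since $f,g\ge0$ and $w^k=v^k+Md^k$,

$$\mathcal L_k\ge-\langle v^k,r^k\rangle+\tfrac12\|r^k\|_M^2-\langle d^k,r^k\rangle_M\ge-\tfrac12\|v^k\|^2-\tfrac12S_k.$$

The $v^k$ are bounded because $g$ is Lipschitz. So $\Psi_k$ is bounded below and decreases to a finite limit $\Psi_\infty$. Consequently $S_k\to0$ and $\mathcal L_k\to\Psi_\infty$.

*Part 3: convergence.* For each $i$, split $\mathbb R$ into $\{0\}$ and finitely many intervals on which the $i$th penalty is a polynomial of degree at most two. The *pattern* of $z$ records which piece contains each $z_i$. There are finitely many patterns.

Fix a pattern that occurs infinitely often, and delete its zero coordinates. On this pattern, $\mathcal L$ is a polynomial $q$ of degree at most two in the remaining variables. The penalties are $C^1$ away from zero. So, by (6), the partial derivatives of $q$ at an iterate with this pattern are entries of

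$$M(r^k-d^k),\qquad -A^TMr^k,\qquad -r^k.$$

Thus $\|\nabla q\|^2=O(S_k)$ at these iterates. Lemma 3.2 gives $|\mathcal L_k-q^*|=O(S_k)$ along them, which forces $q^*=\Psi_\infty$.

For large $k$, only patterns that occur infinitely often appear. Hence there is a constant $C$ such that, for all large $k$,

$$0\le\Psi_k-\Psi_\infty\le CS_k\le4C(\Psi_{k-1}-\Psi_k).$$

So $\Psi_k-\Psi_\infty$ decays geometrically, and by (11) so does $S_k$. The vectors $\Delta\beta^k$, $\Delta w^k=-Mr^k$ and $z^k-A\beta^k$ are all $O(\sqrt{S_k})$. The whole sequence therefore converges R-linearly. The graph of $\partial g$ is closed, so passing to the limit in (6) gives (2). ∎

**Proof of Theorem 4.2.** Let $B=A^TMA=\mu_1I+\mu_2D^TD$. For every $x$, we have $\|X^TXx\|\le\frac13\|Bx\|$. Also, $\mu_1x$ and $\mu_2D^TDx$ both have norm at most $\|Bx\|$. Up to sign, the entries of $Dx$ are partial sums of the entries of $D^TDx$. Hence $\|MAx\|_\infty\le\sqrt p\,\|Bx\|$.

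We prove by induction that $z^k=0$ for all $k$. Clearly $z^1=0$. If $z^1=\dots=z^k=0$, then $w^j=MA(\beta^1+\dots+\beta^j)$ for $j\le k$. The second condition in (6), which holds for any penalty, gives

$$B\beta^1=X^Ty-X^TX\beta^1,\qquad B\beta^j=X^TX(\beta^{j-1}-\beta^j)\quad(2\le j\le k).$$

Thus $\|B\beta^j\|\le3\cdot2^{-j}\|X^Ty\|$ for $j\le k$. Now $z^{k+1}$ minimizes $g(z)+\frac12\|z\|_M^2-\langle\omega,z\rangle$, where $\omega=w^k+MA\beta^k$. The preceding bounds give $\|\omega\|_\infty\le\frac92\sqrt p\,\|X^Ty\|$.

By the arithmetic–geometric mean inequality,

$$\tau_j|x|^{1/2}+\tfrac12\mu_jx^2\ge\tfrac32(\tau_j^2\mu_j)^{1/3}|x|.$$

The hypothesis makes $\frac32(\tau_j^2\mu_j)^{1/3}>\|\omega\|_\infty$, so $z^{k+1}=0$.

Therefore $\beta^k\to0$ and $w^k$ converges, both geometrically. Since $\partial g(0)$ is the whole space, the limit satisfies (2). ∎

The limit $\beta=0$ is a local minimizer for the $\ell_{0.5}$ penalty. Theorem 4.2 thus confirms the convergence claim, but also shows that very large parameters are of no statistical use for this penalty.

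## 5. Counterexamples

These results explain the hypotheses above. They are not used in the convergence proofs.

### 5.1. Small penalty parameters

**Proposition 5.1.** *For SCAD and for MCP, there are data and penalty parameters for which Algorithm 1 does not converge to a stationary point.*

*Proof.* Choose an open interval $J\subset(0,\infty)$ on which $\Phi_{\tau_1}''=-\rho<0$, a point $x^*\in J$, and $\mu_1<\rho$. Put $X=3I$ and $y=(3x^*+\Phi_{\tau_1}'(x^*)/3)\mathbf 1$.

By (3) and $\|A\|^2\le5<9$, the objective is strictly convex. The point $\beta=x^*\mathbf 1$ satisfies (2) with $w_2=0$, so it is the only stationary $\beta$. But each scalar $\alpha$-subproblem is strictly concave on $J$. No entry of $\alpha^k$ ever lies in $J$, so $\alpha^k\not\to x^*\mathbf 1$. ∎

### 5.2. The capped $\ell_1$ penalty

**Proposition 5.2.** *For the capped $\ell_1$ penalty with $p=3$ and $\tau_1=\tau_2=2$, there are fixed $X$, $y$ and $a$ with the following property. For arbitrarily large values of $\mu_1=\mu_2$, the sequence $\beta^k$ generated from the zero start does not converge.*

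In the example, two entries of $z^k$ reach the cap together and then alternate across it forever. The Appendix gives the verification.

## 6. Conclusion and future work

For SCAD and MCP under (5), convergence follows from one sign estimate, one monotonicity inequality and an identity for quadratics. For $\ell_{0.5}$ with the zero start, it holds above a data-dependent threshold with a trivial limit. For capped $\ell_1$, it can fail beyond every threshold.

Two questions remain. The constant $1440p^3$ is conservative, and a practical threshold would be useful. We also do not know whether Theorem 4.1 holds under $\min\{\mu_1,\mu_2\}\ge\bar\mu$ alone.

## Appendix. Proof of Proposition 5.2

**The data.** Let $\ell$ be a large constant, $a=4\ell$ and $\mu_1=\mu_2=\mu\ge\ell$. Then $\Phi(x)=2\min\{|x|,8\ell\}$. Since $\Phi$ is even, we may reverse the sign of the fourth row of $A$. Define affine coordinates $(m,u,q)$ by

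$$\begin{aligned}A\beta&=(\beta_1,\beta_2,\beta_3,\beta_1-\beta_2,\beta_3-\beta_2)\\&=\ell(8,0,4,8,4)+m(1,0,0,1,0)+u(1,2,-1,-1,-3)+q(1,2,3,-1,1).\end{aligned}$$

The three directions are orthogonal, with squared norms $2,16,16$. The start $\beta=0$ is $(m,u,q)=\ell(-8,1,-1)$.

Let $\bar v=(0,2,2,2,2)$. Every strongly convex quadratic is a least squares loss plus a constant, so we can choose $X,y$ with

$$f=26m^2+8u^2+208q^2-\langle\bar v,A\beta\rangle+\text{const}.$$

By (6), $\mu A^TA\Delta\beta^k+\nabla f(\beta^k)+A^Tv^k=0$. With $\delta^k=v^k-\bar v$, this reads, at each index $k\ge1$,

$$\begin{aligned}\mu\Delta m+26m&=-(\delta_1+\delta_4)/2,\\ \mu\Delta u+u&=-(\delta_1+2\delta_2-\delta_3-\delta_4-3\delta_5)/16,\\ \mu\Delta q+26q&=-(\delta_1+2\delta_2+3\delta_3-\delta_4+\delta_5)/16.\end{aligned}\tag{12}$$

Put $s^0=0$ and $s^k=A(2\beta^k-\beta^{k-1})+v^k/\mu$. The $z$-update is the proximal step at $s^k$, and $v^{k+1}=\mu(s^k-z^{k+1})$. Comparing the two branches of $\Phi$ gives

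$$v_i^{k+1}=\begin{cases}\text{the projection of }\mu s_i^k\text{ onto }[-2,2],&|s_i^k|<8\ell+1/\mu,\\ 0,&|s_i^k|>8\ell+1/\mu.\end{cases}\tag{13}$$

Either value may occur at a tie.

**Step 1: one early crossing.** Let $k_0=\lfloor\mu/10\rfloor$. For $1\le k\le k_0$, put $P=e^{-26k/\mu}$ and $Q=e^{-k/\mu}$. Since $|\delta_i|\le4$, (12) gives

$$(m,u,q)=\ell(-8P,Q,-P)+O(1),\qquad \mu\Delta(m,u,q)=\ell(208P,-Q,26P)+O(1),$$

with absolute constants. Therefore

$$s^k=\ell(8+Q-9P,\ 2Q-2P,\ 4-Q-3P,\ 8-Q-7P,\ 4-3Q-P)+O(1),$$

$$\mu\Delta s^k=\ell(234P-Q,\ 52P-2Q,\ 78P+Q,\ 182P+Q,\ 26P+3Q)+O(1).$$

The second formula holds for $k\ge2$, and with a factor $2$ on the right for $k=1$.

We have $Q/P\le e^{2.5}<13$ throughout, and $Q/P>12.1$ at $k=k_0$. Fix $\ell$ large enough to dominate the errors. Then every entry of $s^k$ grows by more than $2/\mu$ at each step. At $k=k_0$, only the first entry has passed the threshold in (13).

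Hence $v^1=0$, and for some $N\le k_0$ we have $v^k=(2,2,2,2,2)$ for $2\le k\le N$ and $v^k=\bar v$ for $N<k\le k_0+1$. Moreover,

$$\ell/2\le u^{k_0}\le\ell,\qquad |m^{k_0}|+|q^{k_0}|\le\tfrac34u^{k_0}.$$

From now on, $\mu$ is large and implied constants may depend on $\ell$.

**Step 2: a simultaneous crossing.** Continue (12) with $\delta^k=0$ for all $k>k_0$. Solving its second equation gives

$$U_k:=\mu(2u^k-u^{k-1})=(\mu-1)u^k=(\mu-1)\Big(1+\frac1\mu\Big)^{-k}\Big[\ell+\frac18-\frac1{4\mu}-\frac18\Big(1+\frac1\mu\Big)^N\Big].$$

Let $j$ be a large integer, and fix $k$ and $N\le j$. On $\mu\in[j,2j]$, all three factors are positive and increasing. So the logarithmic derivative of $U_k$ is at least $1/(2j)$.

The set where $|U_k-1|<j^{-3}$ therefore has measure $O(j^{-2})$, and it is empty unless $k=O(j\log j)$. The union over $k$ and $N$ has measure $O(\log j)<j$. We can thus choose arbitrarily large $\mu$ such that

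$$|U_k-1|\ge\mu^{-3}\qquad\text{for all }k>k_0.\tag{14}$$

Let $E_k=(\mu-1)(|m^k|+|q^k|)$. Since $1+26/\mu\ge(1+1/\mu)^5$, we have $E_k\le\frac34(u^k/u^{k_0})^4U_k$. It follows that $E_k<|U_k-1|$. This is immediate if $U_k>4$. Otherwise $E_k=O(\mu^{-4})$ and (14) applies.

While $v^k=\bar v$, the numbers $\mu(s_1^k-8\ell)-1$ and $\mu(s_4^k-8\ell)-1$ lie within $E_k$ of $U_k-1$ and $1-U_k$, respectively. Also $|m^k|+|q^k|\le\frac34u^k\le\frac34\ell$. This bound puts $s_2^k,s_3^k,s_5^k$ in $[2/\mu,8\ell)$ and gives $s_1^k,s_4^k>\ell$.

By (13), the true iterates follow this continuation up to the first index $k_1>k_0$ with $U_{k_1}<1$. At that index,

$$v^{k_1+1}=(2,2,2,0,2),\qquad \mu u^{k_1}=1+O(1/\mu),\qquad \mu(|m^{k_1}|+|q^{k_1}|)=O(\mu^{-4}).$$

**Step 3: permanent oscillation.** Say that the state at time $k$ is $(b,\nu,\chi)$ if

$$b=\mu(u^k+q^k)=\mu\beta_2^k/2,\qquad \delta^{k+1}=(2\chi,2\nu,0,-2\chi,0),\qquad \chi\in\{0,1\},\quad \nu\in[-2,0].$$

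At time $k_1$, the state is $(1+O(1/\mu),0,1)$.

As long as the states have this form with $|b|\le2$, (12) shows that $|m|$ does not increase and that

$$\mu\Delta(q-u)+\tfrac{27}2(q-u)=-\tfrac{25}2(q+u).$$

The latter identity preserves $\mu|q-u|\le2$. Hence $u,q=O(1/\mu)$ and $\mu m=O(1/\mu)$, uniformly in time, and $\delta_3,\delta_5$ stay zero. Up to uniform errors $O(1/\mu)$, (12) and (13) give the next state as

$$b^+=b-\tfrac12(\chi+\nu),\qquad \nu^+=\min\{b-\chi,0\},$$

provided $b-\chi$ stays above $-2$. To the same accuracy, $\mu(s_1-8\ell)-1=e$ and $\mu(s_4-8\ell)-1=-e$, where $e=b+\chi-\nu-1$. When $e$ is bounded away from zero, $\chi^+=0$ if $e>0$ and $\chi^+=1$ if $e<0$.

Consider the set

$$\Omega=\{(b,\nu):\ b\ge0,\ -\tfrac34\le\nu\le0,\ \tfrac18\le b-\nu\le1\}.$$

Start from $(b,\nu,1)$ with $(b,\nu)\in\Omega$, and first ignore the errors. Then $e=b-\nu\ge\frac18$, and the next state is $(b-\frac12(1+\nu),\,b-1,\,0)$. There $e=-\frac12(1+\nu)\le-\frac18$, and the following state is $(b',\nu',1)$ with

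$$b'=\tfrac12(b-\nu)\ge\tfrac1{16},\qquad \nu'=\min\{b-\tfrac12(1+\nu),0\}\ge-\tfrac12,$$

$$b'-\nu'=\tfrac12\max\{b-\nu,1-b\}\in[\tfrac14,\tfrac12].$$

Throughout these two steps, $|b|\le1$ and $b-\chi\ge-1$.

The constraint $\nu'\le0$ holds exactly by (13), and every other required inequality holds with a fixed margin. So, for large $\mu$, the true iteration also returns to $\Omega$ with $\chi=1$ after two steps. This remains so for an initial state within $O(1/\mu)$ of $\Omega$, such as the state at time $k_1$.

By induction, $b=\mu\beta_2^k/2$ drops by at least $\frac18-O(1/\mu)$ at every second step. Hence $\beta^k$ does not converge. ∎
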